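# Counting the Subproblems in a Submodular Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Byrnes showed that, after scaling, any set function on an $n$-element set can be written as $f-\delta$, with $f$ submodular and $\delta$ the cut function of a graph $G$. He maximized it by solving up to $2^n-n$ submodular subproblems. We ask how many subproblems are needed. If a subproblem may add any submodular function to $f$, the answer is exactly one more than the matching number of $G$. If it may add only a modular function, as in Byrnes's method, the logarithm of the answer lies between $\Omega(\sqrt{\kappa}\log\kappa)$ and $\kappa$, where $\kappa$ measures the distance from $G$ to a union of few cliques. Both orders are attained. The main tool is that a quadratic function with an off-diagonal block of rank $r$ is minimized on at most a $(3/4)^{r/2}$ fraction of the Boolean cube. The lower bounds extend, with small losses, to adaptive methods such as branch and bound.

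## §1. Introduction

Differences of submodular functions occur in structure learning [8], and in sensor placement and feature selection with costs [6]. Byrnes [2] observed that the subtracted function can always be taken to be a multiple of a cut function $\delta$. His algorithm BB maximizes $\theta=f-\delta$ through a sequence of subproblems, in each of which $\delta$ is replaced by a modular function. He also suggested that a sparse graph $G$ makes for a better decomposition. We ask how the graph governs the number of subproblems that any such reduction needs. To our knowledge this question has not been studied. The best bound available from earlier work is $2^{\tau(G)}$, where $\tau$ is the vertex cover number [10].

When $-\delta$ may be replaced by any submodular function, we show that the number is exactly $\nu(G)+1$, where $\nu\le\tau$ is the matching number (Prop. 5). When only modular replacements are allowed, few subproblems suffice only if $G$ is close to a union of few cliques and isolated vertices (Prop. 11). In that setting a sparse graph can be far worse than a dense one: the complete graph needs $\lfloor n/2\rfloor+1$ subproblems, while a perfect matching needs $2^{\Omega(n)}$. Finally, we show that choosing each subproblem in the light of earlier answers saves little, and we treat maximization over a subset system.

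## §2. Background

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices and adjacency matrix $A$. We identify sets with their incidence vectors, and $\log$ is to base 2. For $h:2^V\to\mathbb R$ and distinct $u,v\notin S$, put
$$\Delta_{uv}h(S)=h(S+u+v)-h(S+u)-h(S+v)+h(S).$$
Then $h$ is *submodular* if all these differences are $\le0$, *strictly* so if all are negative, and *modular* if all vanish. With $d(v)$ denoting degree, the cut function is
$$\delta(x)=\sum_v d(v)x_v-x^{\mathsf T}Ax,$$
so $\Delta_{uv}\delta=-2A_{uv}$.

Throughout, $\theta=f-\delta$ with $f$ submodular. A *subproblem* is the maximization of $f+g$ over $2^V$, where the *correction* $g$ is submodular. A *scheme* is a list of corrections with $\max_i g_i=-\delta$ pointwise. A scheme gives $\theta=\max_i(f+g_i)$ for every $f$, so solving its subproblems maximizes $\theta$.

Let $\sigma(G)$ be the least length of a scheme, and $\mu(G)$ the least length of a scheme whose corrections are modular. Taking $f=0$ shows that $\sigma(G)$ is also the worst case, over $f$, of the number of submodular functions needed to express $f-\delta$ as a pointwise maximum. Write $Z(g)$ for the family of maximizers of $\delta+g$.

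**Fact 1:** $\sigma(G)$ is the least number of families $Z(g)$, with $g$ submodular, that cover $2^V$. The same holds for $\mu(G)$ with $g$ modular. Every set lies in $Z(g)$ for some modular $g$.

Proof: In a scheme each $\delta+g_i$ is non-positive, and at every set one of them vanishes. Conversely, a cover becomes a scheme when $\max(\delta+g)$ is subtracted from each $g$. For a single set $X$, take $g(S)=-L|S\triangle X|$ with $L$ large. □

**Fact 2:** Let $g$ be submodular and $h=\delta+g$. If $X\subset Y$ and $Y\setminus X$ contains both ends of an edge, then $\min\{h(X),h(Y)\}\le\max h-1$.

Proof: Let the edge be $uv$. The quantity $h(Y)-h(Y-u)-h(X+u)+h(X)$ telescopes into differences $\Delta_{uw}h$, one for each $w\in Y\setminus(X+u)$. All are non-positive, and the one for $w=v$ is at most $-2$. Hence $h(X)+h(Y)\le2\max h-2$. □

The next construction is a two-sided form of the exponential membership function of [2, Prop. 14].

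**Prop. 3:** Let $\lambda:2^V\to\mathbb Z$ be non-decreasing and let $j\in\mathbb Z$. Define
$$p_j(S)=\begin{cases}3^{|S|}&\text{if }\lambda(S)>j,\\ 0&\text{if }\lambda(S)=j,\\ 3^{\,n-|S|}&\text{if }\lambda(S)<j.\end{cases}$$
Then $\Delta_{uv}p_j(S)\ge0$ always, and $\Delta_{uv}p_j(S)\ge3$ unless $\lambda(S)=\lambda(S+u+v)=j$.

Proof: Write $p_j=p^++p^-$, with the two parts supported on $\{\lambda>j\}$ and $\{\lambda<j\}$.

If $\lambda(S+u+v)\le j$, then $p^+$ vanishes on all four sets involved. Otherwise $\Delta_{uv}p^+(S)\ge3^{|S|+2}-2\cdot3^{|S|+1}\ge3$.

If $\lambda(S)\ge j$, then $p^-$ vanishes on all four sets. Otherwise $\Delta_{uv}p^-(S)\ge3^{n-|S|}-2\cdot3^{n-|S|-1}\ge3$.

Both parts vanish only when $j\le\lambda(S)\le\lambda(S+u+v)\le j$. □

We also need a known anti-concentration inequality. Put $\gamma_1=1/2$, and $\gamma_T=T^{-1/(2T)}$ for even $T$.

**Fact 4:** Let $T$ be 1 or even. Partition the columns of a real matrix $N$ into $T$ groups, of ranks $a_1,\dots,a_T$. If $x$ is a uniformly random vector with entries in $\{0,1\}$, or in $\{\pm\frac12\}$, then $\Pr[Nx=b]\le\gamma_T^{\,a_1+\dots+a_T}$ for every $b$.

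Proof: For $T=1$ this is Odlyzko's bound [9]. For even $T$, Ferber, Jain and Zhao [4, Thm. 1.11] bound the probability by $\big(2^{-T}\binom{T}{T/2}\big)^{(a_1+\dots+a_T)/T}$, and $2^{-T}\binom{T}{T/2}\le T^{-1/2}$. An empty group may be padded with a zero column. □

## §3. A Maximization Procedure Based on Matchings

The procedure sorts the subsets of $V$ by the matching number of the subgraph they induce. It spends one subproblem on each value.

**Alg. ML (Matching Levels)**

Input: A function $\theta=f-\delta$, with the graph $G$.

Output: A maximizer of $\theta$.

Procedure:

1) Set $\lambda(S)=\nu(G[S])$, and define $p_j$ as in Prop. 3.

2) For $j=0,\dots,\nu(G)$, find a maximizer $S_j$ of $f+g_j$, where $g_j=-\delta-p_j$.

3) Output the $S_j$ with the largest value of $\theta$.

Each $g_j$ takes integer values of $O(n)$ bits, and is evaluated by one maximum matching computation.

**Prop. 5:** The corrections of ML form a scheme, ML is correct, and $\sigma(G)=\nu(G)+1$.

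Proof: If $uv\notin E$, then $\Delta_{uv}g_j=-\Delta_{uv}p_j\le0$. If $uv\in E$ and $u,v\notin S$, then $uv$ extends any matching in $G[S]$, so $\lambda(S+u+v)>\lambda(S)$. Prop. 3 then gives $\Delta_{uv}g_j(S)\le2-3<0$. Thus $g_j$ is submodular.

Also $g_j\le-\delta$, with equality where $\lambda=j$, so the $g_j$ form a scheme. If $V^*$ maximizes $\theta$ and $j=\lambda(V^*)$, then
$$\theta(S_j)\ge(f+g_j)(S_j)\ge(f+g_j)(V^*)=\theta(V^*).$$

For the lower bound, order the edges of a maximum matching, and let $Y_j$ consist of the ends of the first $j$ edges. By Fact 2, no $Z(g)$ contains two of $Y_0,\dots,Y_{\nu(G)}$. Now apply Fact 1. □

**Cor. 6:** Every set function on $V$ is the pointwise maximum of $\lfloor n/2\rfloor+1$ submodular functions, and $|S|^2$ requires that many.

Proof: Take $G=K_n$. For any $\theta$ and large $\alpha$, the function $\theta/\alpha+\delta$ is submodular [2, Prop. 3]. Moreover $|S|^2=n|S|-\delta(S)$. Both claims follow from Prop. 5. □

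## §4. Subproblems with Modular Corrections

Let $\kappa(G)$ be the minimum of
$$|C|+\sum_i\log|V_i|$$
over all $C\subseteq V$ such that the components $V_1,V_2,\dots$ of $G-C$ are cliques. Isolated vertices contribute nothing, so $\kappa(G)\le\tau(G)\le2\nu(G)$.

**Prop. 7:** $\mu(G)\le2^{\kappa(G)}$, and $\mu(K_n)=\lfloor n/2\rfloor+1$.

Proof: Take $C$ as above and put $s_i=|S\cap V_i|$. Fix $C_0\subseteq C$ and integers $0\le j_i\le|V_i|/2$. On the face $\{S:S\cap C=C_0\}$, the function $\delta+\sum_is_i^2$ is modular. Hence some modular $g$ satisfies
$$\delta+g=-\sum_i(s_i-2j_i)(s_i-2j_i-1)$$
on this face. Subtract from $g$ a large multiple of $|(S\cap C)\triangle C_0|$. Then $Z(g)$ consists of the sets in the face with $s_i\in\{2j_i,2j_i+1\}$ for all $i$.

These families cover $2^V$, and their number is $2^{|C|}\prod_i(\lfloor|V_i|/2\rfloor+1)\le2^{|C|}\prod_i|V_i|$. For $K_n$ take $C=\emptyset$, and use $\mu\ge\sigma$. □

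We turn to the converse. For modular $g$, the families $Z(g)$ are exactly the sets of minimizers on $\{0,1\}^V$ of the functions
$$Q(x)=x^{\mathsf T}Ax+\ell(x),\qquad\ell\text{ linear}.$$
Let $\beta(G)$ be the largest fraction of the cube occupied by such a family. By Fact 1, $\mu(G)\ge1/\beta(G)$. Fixing some coordinates of $Q$ leaves a function of the same form, up to a constant. Hence $\beta(G)\le\beta(G')$ for every induced subgraph $G'$.

A *block of size $r$* is a pair of disjoint $r$-sets $I,J\subseteq V$ for which the submatrix $A[I,J]$ is nonsingular. A large block does not make every value of $Q$ exponentially rare: $x_1y_1+\dots+x_ry_r$ takes its most likely value with probability of order $r^{-1/2}$. We show that it does make the minimum exponentially rare. The Cauchy–Schwarz step below is the decoupling used in quadratic Littlewood–Offord theory [3].

**Prop. 8:** Let $A$ be any real symmetric matrix, and let $Q$ attain its minimum on a fraction $\rho$ of the cube.

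(a) If $A$ has a block of size $r$, then $\rho\le(3/4)^{r/2}$.

(b) If $T$ is even and $A$ has $T$ vertex-disjoint blocks of size $r$, then $\rho\le T^{-r/16}$.

Proof: Treat (a) as the case $T=1$. Let the blocks be $(I_j,J_j)$, and put $I=\bigcup I_j$, $J=\bigcup J_j$ and $H=A[I,J]$. By fixing the other coordinates, we may assume $V=I\cup J$. Then
$$Q(x,y)=\varphi(x)+\psi(y)+2x^{\mathsf T}Hy,\qquad x\in\{0,1\}^I,\ y\in\{0,1\}^J.$$
If $(x,y)$ and $(\tilde x,\tilde y)$ are minimizers, then $Q(x,y)+Q(\tilde x,\tilde y)\le Q(x,\tilde y)+Q(\tilde x,y)$. That is,
$$(x-\tilde x)^{\mathsf T}H(y-\tilde y)\le0.\tag{i}$$

Choose $x,x',y$ independently and uniformly, and let $\mathcal E$ be the event that both $(x,y)$ and $(x',y)$ are minimizers. By Cauchy–Schwarz, $\Pr[\mathcal E]\ge\rho^2$.

Condition on the midpoint $z=(x+x')/2$, and let $F=\{v\in I:z_v=\frac12\}$. Then $x=z+w$ and $x'=z-w$, where $w$ vanishes off $F$, is uniform in $\{\pm\frac12\}^F$ on $F$, and is independent of $y$. Let $\mathcal R$ be the set of pairs $(w,y)$ for which $\mathcal E$ holds, and suppose it is non-empty.

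For $(w,y),(\tilde w,\tilde y)\in\mathcal R$, inequality (i) gives $(\pm w\pm\tilde w)^{\mathsf T}H(y-\tilde y)\le0$ for all four choices of sign. Hence $w^{\mathsf T}H(y-\tilde y)=0$. Let $y_0+U$ be the affine hull of the vectors $y$ occurring in $\mathcal R$, with $U$ a linear subspace. For any one such $y$, the differences $y-\tilde y$ span $U$. So every $(w,y)\in\mathcal R$ satisfies the two linear systems
$$w^{\mathsf T}Hu=0\ \text{ for all }u\in U,\qquad\qquad y\in y_0+U.\tag{ii}$$

Put $F_j=F\cap I_j$ and $U_j=U\cap\mathbb R^{J_j}$. In the second system, the columns indexed by $J_j$ have rank $b_j=r-\dim U_j$. In the first, the columns indexed by $F_j$ have rank
$$a_j=\dim\big(H[F_j,J]\,U\big)\ge\dim\big(H[F_j,J_j]\,U_j\big)\ge\dim U_j-(r-|F_j|),$$
because $H[F_j,J_j]$ has full row rank. Therefore $a_j+b_j\ge|F_j|$.

The two events in (ii) are independent given $z$, so Fact 4 yields $\Pr[\mathcal E\mid z]\le\gamma_T^{|F|}$. Since $|F|$ is binomial with parameters $rT$ and $\frac12$,
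$$\rho^2\le\Big(\frac{1+\gamma_T}{2}\Big)^{rT}.$$
For $T=1$ this is (a). For even $T$ we have $\gamma_T=e^{-a}$ with $a=(\ln T)/(2T)\le1$. Thus $(1+\gamma_T)/2\le1-a/4\le e^{-a/4}$, and $\rho^2\le T^{-r/8}$. □

**Cor. 9:** If $G$ has maximum degree $D\ge1$, then $\nu(G)/(10D)\le\log\mu(G)\le2\nu(G)$.

Proof: Each edge of a maximum matching is joined by edges of $G$ to at most $2D-2$ of the others. So a greedy choice gives an induced matching with at least $\nu(G)/(2D)$ edges, and its two sides form a block. Apply Prop. 8(a), noting that $\frac12\log\frac43>\frac15$. The upper bound is Prop. 7. □

Small blocks alone do not make $\kappa$ small, as complete bipartite graphs show. The next proof therefore uses minimality a second time, to rule out many induced paths.

**Prop. 10:** If $k\ge4$ and $\beta(G)\ge2^{-k}$, then $\kappa(G)=O(k^2/\log^2k)$.

Proof: Every induced subgraph also has $\beta\ge2^{-k}$. We delete vertices in four rounds, and then bound the cliques that remain.

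*Round 1: large blocks.* Choose an even $T$ with $\sqrt k\le T\le\sqrt k+2$, and let $s=\lfloor16k/\log T\rfloor+1$. Since $T^{-s/16}<2^{-k}$, Prop. 8(b) shows that a maximal family of disjoint blocks of size $s$ has fewer than $T$ members. Delete their vertices, at most $2sT=O(k^{3/2})$ in all. The largest remaining block $(I,J)$ has size
$$r\le s-1\le32k/\log k.$$
If no edge remains we are done, so assume $r\ge1$.

*Round 2: low rank.* Delete $I\cup J$, and let $V'$ be the set of vertices left. Define
$$B=A[V',J]\,A[I,J]^{-1}A[I,V'],$$
a matrix of rank at most $r$. For distinct $u,v\in V'$, the matrix $A[I+u,J+v]$ is singular by the choice of $r$. Its Schur complement $A_{uv}-B_{uv}$ therefore vanishes. So $B$ agrees with $A$ off the diagonal.

*Round 3: the diagonal.* Let $W=\{v\in V':B_{vv}\notin\{0,1\}\}$. The matrix $(B_{uv}^2-B_{uv})_{u,v\in W}$ is diagonal and nonsingular. The entrywise square of $B$ has rank at most $r^2$, so $|W|\le r^2+r$. (This is the usual argument for two-distance sets [7].) Delete $W$. All remaining entries of $B$ are 0 or 1.

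*Round 4: induced paths.* Take a maximal family of vertex-disjoint induced three-vertex paths, say $t$ of them. Restrict $B$ to their $3t$ vertices, and take a function $Q$ for this induced subgraph that is minimized on at least a $2^{-k}$ fraction of its cube. Since $x_v^2=x_v$, we may write $Q(x)=x^{\mathsf T}Bx+\ell'(x)$ with $\ell'$ linear.

For a path $a,b,c$ of the family, with middle vertex $b$, put $\xi=e_a-e_b+e_c$. Then
$$\xi^{\mathsf T}B\xi=B_{aa}+B_{bb}+B_{cc}-4<0,$$
$$Q(x\pm\xi)-Q(x)=\pm\big(2\xi^{\mathsf T}Bx+\ell'(\xi)\big)+\xi^{\mathsf T}B\xi.$$
If a minimizer $x$ has pattern $(0,1,0)$ on the path, then $x+\xi$ is in the cube, and so $2\xi^{\mathsf T}Bx+\ell'(\xi)>0$. If it has pattern $(1,0,1)$, then $x-\xi$ is in the cube, and the same quantity is negative. Hence, among the minimizers with a given value of $Bx$, each path shows at most 7 of its 8 patterns.

The vector $Bx$ is determined by at most $r$ of its entries, each of which lies in $\{0,\dots,3t\}$. Therefore
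$$2^{-k}\le(3t+1)^r(7/8)^t.$$
This gives $t\le6k+6r\log(3t+1)$, and so $t=O(k)$ by the bound on $r$. Delete the $3t$ vertices.

*The remaining cliques.* The graph that is left has no induced three-vertex path, so its components $V_i$ are cliques. On this graph $Q$ is a sum over components, so $2^{-k}\le\prod_i\beta(K_{|V_i|})$.

Let $m\ge2$. By Fact 2, $\beta(K_m)\le\beta(K_2)\le3/4$. Fact 2 also shows that a family $Z(g)$ for $K_m$ contains no chain of three sets. It is thus a union of two antichains, and Sperner's theorem gives $\beta(K_m)\le2/\sqrt m$. Using the first bound for $m\le16$ and the second for $m>16$, we get $\beta(K_m)\le m^{-1/10}$. Hence $\sum_i\log|V_i|\le10k$.

Altogether, $\kappa(G)\le r^2+O(k^{3/2})=O(k^2/\log^2k)$. □

**Prop. 11:** There is an absolute constant $c>0$ such that every graph with an edge satisfies
$$c\,\sqrt{\kappa(G)}\,\log\kappa(G)\ \le\ \log\mu(G)\ \le\ \kappa(G).$$
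Each inequality is tight up to a constant factor on graphs with arbitrarily large $\kappa$.

Proof: The upper bound is Prop. 7. By Cor. 9 it is tight for perfect matchings.

For the lower bound, put $k=4\log\mu(G)$, which is at least 4 by Prop. 5. Prop. 10 gives $\sqrt\kappa=O(k/\log k)$. Then $\log\kappa=O(\log k)$, and so $\sqrt\kappa\log\kappa=O(k)$.

For its tightness, let $V$ be the cells of an $m\times m$ board, with two cells adjacent when they share a row or a column. Let $s_1,\dots,s_{2m}$ count the cells of $S$ in each row and column. Then $x^{\mathsf T}Ax=\sum_i(s_i^2-s_i)$, so every function $\sum_i(s_i-j_i)^2$ has the form $Q$, up to a constant. (Hastings [5] uses such sums as examples with many optima.) Each set minimizes one of these functions with $j_i\in\{0,\dots,m\}$, so $\log\mu\le2m\log(m+1)$.

On the other hand, the board contains $\lfloor m/2\rfloor^2$ disjoint induced 4-cycles, and $C$ must meet each of them. Thus $\kappa\ge\lfloor m/2\rfloor^2$, and $\log\mu=O(\sqrt\kappa\log\kappa)$. □

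## §5. Extension to Adaptive Methods and Constrained Problems

A scheme is fixed in advance, whereas branch and bound prunes as it goes. To allow for this, define a *method* to be a deterministic algorithm that knows $G$ and learns about $f$ in two ways:

- An *evaluation* returns $f(S)$ for a chosen $S$.
- A *call* submits a correction $g$. It returns the lexicographically first maximizer $S$ of $f+g$, together with $f(S)$.

The method must output a maximizer of $f-\delta$ for every submodular $f$. It may be given a bound on $|\theta|$, since all our hard instances have $|\theta|<1$.

ML is a method with $\nu(G)+1$ calls and no evaluations. BB with its tighter relaxation ($f_u=f$ in [2]) is a method with modular corrections, because a large modular penalty confines a subproblem to the subsets of a given set.

**Fact 12:** Let $\theta$ be strictly submodular with at least two maximizers, and run a method on $f=\theta+\delta$. Then every maximizer $X$ of $\theta$ is either evaluated, or maximizes $f+g$ for some submitted $g$.

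Proof: Otherwise, raising or lowering $f(X)$ by a small enough amount preserves submodularity and changes none of the answers. The output is then the same for both perturbations. But $X$ is the only maximizer in the first case, and is not a maximizer in the second. □

The chain used in Prop. 5 cannot consist of maximizers of a strictly submodular function. We therefore make many incomparable copies of it, and hide one maximizer on each copy.

**Prop. 13:** Let $q\ge0$ be an integer, let $b=\lfloor\log(n^3+2nq)\rfloor+1$, and suppose that $t=\min\{\nu(G),\lfloor n/2\rfloor-b\}$ is positive. Any method that makes at most $q$ evaluations makes at least $t+1$ calls on some input.

Proof: Suppose it always makes at most $t$ calls. Take $t$ disjoint edges, and let $Y_j$ consist of the ends of the first $j$. At least $2b$ vertices lie outside $Y_t$, so we can choose $N=2^b$ distinct $b$-subsets $W_1,\dots,W_N$ of them. Put $X_{i,j}=W_i\cup Y_j$.

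For $a\in\{0,\dots,t\}^N$, the family $\mathcal A_a=\{X_{i,a_i}:1\le i\le N\}$ is an antichain. Let $\lambda$ equal 0 on its members, $-1$ on their proper subsets, and 1 elsewhere. This $\lambda$ is non-decreasing. By Prop. 3, the function $\theta_a=-3^{-n-1}p_0$ is strictly submodular. Its values lie in $[-\frac13,0]$, and its maximizers are the members of $\mathcal A_a$.

For fixed $S$, the number $\theta_a(S)$ takes at most three values as $a$ varies. So the inputs $\theta_a+\delta$ produce at most $(3\cdot2^n)^t3^q\le2^{n^2+2q}$ different runs. Some run is therefore shared by a set $P$ of vectors $a$ with
$$|P|\ge(t+1)^N\,2^{-n^2-2q}.$$

Call an index $i$ *full* if $a_i$ takes all $t+1$ values as $a$ ranges over $P$. If at most $q$ indices were full, then
$$|P|\le(t+1)^q\,t^{N-q}\le(t+1)^N\,2^{-(N-q)/t}.$$
This would give $N\le q+t(n^2+2q)\le n^3+2nq$, contrary to the choice of $b$. Hence there is a full index $i$ for which no $X_{i,j}$ is evaluated in the shared run.

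By Fact 2, for each submitted $g$ at most one $j$ has $(\delta+g)(X_{i,j})>\max(\delta+g)-1$. There are at most $t$ calls, so some $j$ has this property for none of them. Choose $a\in P$ with $a_i=j$. Then $X_{i,j}$ maximizes $\theta_a$ and is not evaluated. Since $-\frac13\le\theta_a\le0$, it maximizes none of the functions $\theta_a+\delta+g$. This contradicts Fact 12. □

Thus, with polynomially many evaluations, adaptivity saves at most $O(\log n)$ calls over ML. It saves none if a maximum matching misses at least $2b$ vertices.

**Prop. 14:** A method that submits only modular corrections makes, on some input, at least $\mu(G)/(n+1)$ calls and evaluations in total.

Proof: For a non-empty family $\mathcal F\subseteq2^V$, minimize $\eta$ over modular $g$ subject to $\delta+g\le0$ on $2^V$ and $\delta+g\ge-\eta$ on $\mathcal F$. This linear program attains its optimum. The optimum is zero exactly when $\mathcal F\subseteq Z(g')$ for some modular $g'$.

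Choose $\varepsilon\in(0,\frac12)$ smaller than all of the finitely many positive optima. Then for any modular $g$, the sets on which $\delta+g$ is within $\varepsilon$ of its maximum lie in a single $Z(g')$.

Suppose the method never uses more than $m$ calls and evaluations. For $1\le j\le n-1$, run it on $\theta(S)=-\varepsilon(|S|-j)^2/n^2$. Every maximizer of $f+g$ has $\delta+g$ within $\varepsilon$ of its maximum. By Facts 1 and 12, the sets of size $j$ are therefore covered by $m$ families $Z(g')$. Two more families cover $\emptyset$ and $V$. Hence $\mu(G)\le(n-1)m+2\le(n+1)m$. □

By Cor. 9, no rule for branching or pruning can bring BB below $2^{\Omega(n)}$ steps on a cubic graph, even if each subproblem counts as one step.

Finally, let $\mathcal S$ be a *subset system*, that is, a non-empty family closed under taking subsets. Put $\nu_{\mathcal S}=\max_{S\in\mathcal S}\nu(G[S])$.

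**Prop. 15:** If $|\theta|<M$, then $\theta$ can be maximized over $\mathcal S$ by solving $\nu_{\mathcal S}+1$ unconstrained subproblems. No shorter list of corrections has pointwise maximum $-\delta$ on $\mathcal S$.

Proof: Let $\lambda(S)=\nu(G[S])$ on $\mathcal S$, and $\lambda(S)=n$ elsewhere. This function is non-decreasing. For $0\le j\le\nu_{\mathcal S}$, the level $\{\lambda=j\}$ is a non-empty subfamily of $\mathcal S$, and these levels partition $\mathcal S$. No such level contains both $S$ and $S+u+v$ with $uv\in E$ and $u,v\notin S$.

So $g_j=-\delta-\max\{1,2M\}\,p_j$ is submodular, as in Prop. 5. Since $p_j\ge1$ off level $j$, every maximizer of $f+g_j$ lies in that level and maximizes $\theta$ there. For the second claim, restrict to the subsets of a member of $\mathcal S$ attaining $\nu_{\mathcal S}$, and apply Prop. 5. □

## §6. Conclusions

The number of subproblems in a decomposition $f-\delta$ is governed by matchings when corrections are submodular, and by cliques when they are modular. We close by comparing these results with the nearest earlier ones.

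Sonthalia, Seigal and Montúfar [10] split a set function into $2^r$ submodular pieces by fixing $r$ elements that meet every pair on which submodularity fails. For $f-\delta$ this gives $2^{\tau(G)}\ge2^{\nu(G)}$ pieces, against $\nu(G)+1$ for ML. Bhaskar and Kumar [1] show that arbitrary values on an antichain extend to a submodular function. Splitting $2^V$ into antichains takes $n+1$ pieces, whatever the graph. The supermodular-submodular procedure of Iyer and Bilmes [6] uses modular corrections and reaches a local optimum. Props. 11 and 14 bound from below the cost of making such a procedure exact.

Our results count subproblems and do not bound running time. Each subproblem is NP-hard in general. The subproblems of ML may also take negative values when $\theta$ does not, so the approximation algorithms that apply to the pieces in [2] and [10] do not carry over. Two questions remain open here: whether some simple parameter determines $\log\mu(G)$ within a constant factor for every graph, which $\kappa$ cannot do by Prop. 11, and whether Props. 13 and 14 hold for randomized methods.
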